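# Approximating the randomness deficiency in DFA induction

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we ask how large a DFA must be allowed to be if it is to be found in polynomial time and still fit a positive sample almost as well as the best DFA with $n$ states. Fit is measured by the *randomness deficiency*. Suppose the sample has $d$ words of length at most $l$, and the tightest $n$-state DFA that covers it accepts $m$ words up to that length. For every fixed $0<\varepsilon\le 1$ we show that:

- By merging states of the prefix tree one can find, in polynomial time, a DFA with $n^{1+1/\varepsilon}\,\mathrm{poly}(l)$ states that accepts at most $m^{1+\varepsilon}\,\mathrm{poly}(n,l)$ words. Once the sample is polynomially large, its deficiency is within $\varepsilon\log m+O(\log(n+l))$ bits per example of the $n$-state optimum.
- For $\gamma<1/\varepsilon$ neither guarantee can be met in polynomial time with $n^{\gamma}\,\mathrm{poly}(l)$ states, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
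- The same trade-off between states and words holds, unconditionally, for covering a nondeterministic automaton by a deterministic one.

The optimal fit can therefore be approximated efficiently, and the price in model size is determined up to a single factor $n$.

## 1 Introduction: the price of efficient MDL

Adriaans and Jacobs [2006] evaluate a DFA by its two-part code and by the randomness deficiency of the data in it. They argue that a merge can shorten the code while worsening the fit, so that incremental compression is an unreliable route to the best model (see also Adriaans and Vitányi [2009]). They also point to the inapproximability of the smallest consistent DFA (Pitt and Warmuth [1993]). Neither observation says how good a fit an efficient learner *can* guarantee. The minimal deficiency is a function of the permitted model size (Vereshchagin and Vitányi [2004]), so an approximation may lose both size and fit. We study the exchange rate between the two.

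The closest earlier work is of two kinds. On the side of hardness, Bordais and Neider [2025] prove that exactly minimizing the number of words accepted by a covering $n$-state DFA is NP-hard. Chalermsook et al. [2014] give tight inapproximability for the smallest DFA consistent with positive and negative examples.

On the side of algorithms, it has been known since Ziv and Lempel [1978] that cutting a text into phrases loses about $\log n$ bits per cut against an $n$-state machine. Sharan et al. [2018] show that windows of length $(\log n)/\varepsilon$ predict an $n$-state hidden Markov source with loss $\varepsilon$ per symbol. Under a conjecture on random constraint satisfaction, they show that the resulting sample size is necessary over large alphabets, up to a constant factor in the exponent.

Our upper bound uses the same principle of cheap cuts. It holds for every sample, returns a DFA, and has a loss proportional to $\log m$, which may be far smaller than $l$. The main work lies in the lower bound. It concerns DFA outputs, where that of Sharan et al. concerns arbitrary predictors. In return it needs only a worst-case assumption and gives the exact leading constant of the exponent.

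## 2 MDL and randomness deficiency for DFA

The alphabet is $\{0,1\}$ and logarithms are binary. A data set $D$ has $d\ge1$ words, of maximal length $l\ge1$. Every DFA is complete and all its states are reachable. An NFA may have several initial states but has no empty moves.

**Definition 2.1** *An automaton $A$* covers *$D$ if $D\subseteq L(A)$. We write $|A|$ for its number of states, $M_A=L(A)\cap\{0,1\}^{\le l}$ and $m_A=|M_A|$. For a covering DFA the* two-part code length *and the* randomness deficiency *are*
$$\Lambda(A)=\mu(|A|)+\log\binom{m_A}{d},\qquad \delta(D|A)=\log\binom{m_A}{d}-K(D|M_A,d).$$
*Here $K$ is prefix Kolmogorov complexity and $\mu(n)=n+2n\log n-\log (n-1)!$.*

These are the model code and the simple positive data-to-model code of Adriaans and Jacobs [2006]. Note that $n\le\mu(n)\le n(1+2\log n)$. For a DFA, $m_A$ can be computed in polynomial time by counting paths.

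**Definition 2.2** *We write $m_D(n)$ for the minimum of $m_A$, and $\beta_D(n)$ for the minimum of $\delta(D|A)$, over all covering DFA with at most $n$ states. We abbreviate $\bar n=36\,n\,(l+1)^7$.*

For $m,m'\ge d$ we have
$$d\log\frac{m'}{m}\;\le\;\log\binom{m'}{d}-\log\binom{m}{d}\;\le\; d\log\frac{e\,m'}{m},\tag{1}$$
where the first inequality assumes $m'\ge m$. The following standard argument lets us compare deficiencies without computing them.

**Lemma 2.3** *If the DFA $A$ and $B$ cover $D$, then*
$$\delta(D|B)-\delta(D|A)\le\Lambda(B)-\log\binom{m_A}{d}+O(\log(|B|+l)).$$

Proof: The $(s-1)!$ renamings of the non-initial states of an $s$-state DFA give different transition tables, because all states are reachable. So there are at most $2^{\mu(s)}$ such DFA up to renaming, and $K(M_B)\le\mu(|B|)+O(\log(|B|+l))$. Now use $K(D|M_A,d)\le K(M_B)+K(D|M_B,d)+O(1)$.

End of proof.

## 3 Merging states with a dictionary

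We first cut words into pieces that carry about equal information, as in the parsing of Tunstall [1967].

**Lemma 3.1** *Let $A$ be an NFA with $n$ states, let $m=m_A\ge1$, and let $g\ge1$ be an integer. There is a set $P$ of at most $6n(l+1)^2m^{1/g}$ words such that every word of $M_A$ is a concatenation of at most $g$ words of $P$.*

Proof: Put $\theta=2m^{1/g}$. Let $f(q,j)$ be the number of words of length $j$ accepted from state $q$. Call a word $z$ *light* if it labels a path from some $q$ to some $q'$ and, for some $j$ with $|z|\le j\le l$,
$$f(q',j-|z|)>f(q,j)/\theta .$$
Fix $q$, $j$ and $|z|$. Different words $z$ are prefixes of disjoint subsets of the words counted by $f(q,j)$, so at most $\theta$ of them satisfy the inequality. Hence there are at most $n(l+1)^2\theta$ light words. Let $P$ consist of these words and their extensions by one symbol.

Take $x\in M_A$ with an accepting run $q_0,\dots,q_{|x|}$, and put $f_i=f(q_i,|x|-i)$. Then $m\ge f_0\ge\dots\ge f_{|x|}=1$. Start at $i=0$, and let $j\ge i$ be the last index with $f_j>f_i/\theta$. The word $x_{i+1}\cdots x_j$ is light. If $j=|x|$, it is the last piece. Otherwise take $x_{i+1}\cdots x_{j+1}$ as a piece and continue from $i=j+1$.

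Each piece of the second kind divides $f_i$ by at least $\theta$. Since $\theta^g>m$, there are at most $g-1$ of them.

End of proof.

The learner does not know $P$, but it can find a substitute. A *factor* of a word is a contiguous subword. For integers $g,S\ge1$, start with $D'=D$ and a dictionary $E$ containing only the empty word. Repeat the following round at most $l+1$ times, and *succeed* as soon as $D'$ is empty:

- Add to $E$ every nonempty word that is a factor of at least $|D'|/(2S)$ words of $D'$.
- Remove from $D'$ every concatenation of at most $g$ words of $E$.

This takes polynomial time, the second step by dynamic programming.

**Lemma 3.2** *The dictionary is closed under factors and $|E|\le S(l+1)^3$. The procedure succeeds if $S\ge d$. It also succeeds if there is a set $P$ with $|P|\le S$ such that every word of $D$ is a concatenation of at most $g$ words of $P$.*

Proof: A factor of a frequent factor is frequent. A word has at most $l(l+1)/2$ nonempty factors, so a round adds at most $Sl(l+1)$ words. This gives the size bound. If $S\ge d$, the first round adds every word of $D$.

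Suppose $P$ exists. At most $S\cdot|D'|/(2S)$ words of $D'$ contain a member of $P$ that is still missing from $E$ after the first step. All other words are removed. So every round at least halves $D'$, and $d<2^{l+1}$.

End of proof.

**Theorem 3.3** *A deterministic polynomial-time algorithm, given only $D$, produces a list of $O(l^2)$ covering DFA, each obtained from the prefix tree of $D$ by merging states and adding a sink. For every covering NFA $A$ with at most $n$ states and every $g\in\{1,\dots,l\}$, the list contains a DFA $B$ with*
$$\mu(|B|)\le \bar n\,m_A^{1/g}\qquad\text{and}\qquad |L(B)|\le \bar n^{\,g}\,m_A .$$

Proof: Run the procedure for all $g\le l$ and all $S\in\{1,2,4,\dots,2^{l+1}\}$. For each successful run define a partial deterministic automaton $C$. Its states are the pairs $(i,z)$ with $1\le i\le g$ and $z\in E$, and all are accepting. It starts with $i=1$ and $z$ empty. On a symbol $a$ it moves to $(i,za)$ if $za\in E$. Otherwise it moves to $(i+1,a)$, provided $i<g$ and $a\in E$.

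Every accepted word is a concatenation of $g$ possibly empty words of $E$, so $|L(C)|\le|E|^g$. Conversely, let $z_1,\dots,z_g\in E$. Since $E$ is closed under factors, the counter does not increase while $C$ reads $z_1$. It increases at most once within each later $z_j$, because after an increase the stored word remains a factor of $z_j$. Thus $C$ accepts $z_1\cdots z_g$, and $C$ covers $D$.

Merge two nodes of the prefix tree if they lead to the same state of $C$. The quotient is a subautomaton of $C$ that covers $D$. Adding a sink gives $B$. We have $|B|\le g|E|+1\le(l+1)|E|$ and $|B|\le2^{l+1}$. Hence $\mu(|B|)\le3(l+1)^2|E|$.

Given $A$ and $g$, take for $S$ the least power of two that is at least $6n(l+1)^2m_A^{1/g}$, or $2^{l+1}$ if that is smaller. By Lemmas 3.1 and 3.2 this run succeeds, with $|E|\le12n(l+1)^5m_A^{1/g}$. Both bounds follow.

End of proof.

**Corollary 3.4** *Fix a rational $0<\varepsilon\le1$. Given $D$ and $n$, one can find in polynomial time a covering DFA $B$ with*
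$$|B|\le\bar n^{\,1+1/\varepsilon}\qquad\text{and}\qquad m_B\le\bar n\;m_D(n)^{1+\varepsilon}.$$
*If $d\ge\bar n^{\,1+1/\varepsilon}$, then also*
$$\delta(D|B)\le\beta_D(n)+\varepsilon\, d\log m_D(n)+O(d\log\bar n).\tag{2}$$

Proof: Among the listed DFA with $\mu(|B|)\le\bar n^{1+1/\varepsilon}$, return one with the least $m_B$. Write $m=m_D(n)$ and take $g=\max(1,\lceil\varepsilon\log m/\log\bar n\rceil)$, which is at most $l$. Then $m^{1/g}\le\bar n^{1/\varepsilon}$ and $\bar n^g\le\bar n\,m^\varepsilon$, so Theorem 3.3 gives the first two bounds.

For (2), let $A$ attain $\beta_D(n)$. Then $m_A\ge m$ and $\mu(|B|)\le d$. Apply Lemma 2.3 and (1).

End of proof.

If $n$ is unknown, MDL itself can choose from the list.

**Corollary 3.5** *Let $B$ be a listed DFA with the shortest two-part code. For every covering DFA $A$ with $n$ states such that $d\ge\bar n^2$, both $\Lambda(B)-\Lambda(A)$ and $\delta(D|B)-\delta(D|A)$ are at most*
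$$O\!\left(\frac{\log\bar n}{\log d}\right)\cdot d\log m_A .$$

Proof: Take $g=\lceil\log m_A/\log(d/\bar n)\rceil$. Then $g\le l$ and $g\le3\log m_A/\log d$. The DFA supplied by Theorem 3.3 has a model code of at most $d$ bits. By (1),
$$\Lambda(B)\le\log\binom{m_A}{d}+d\,(g\log\bar n+3).$$
This bounds the first difference. Lemma 2.3 then bounds the second, with an error term $O(l)\le O(d)$.

End of proof.

## 4 Regularities that small automata cannot use

For the lower bound we construct words that are easy to compress for an automaton that holds a short key. We show that a much larger automaton without the key cannot tell them from random words.

Fix integers $w\ge2$ and $r,k\ge1$. Constants in $O(\cdot)$ may depend on them. Let $Z$ be a power of two tending to infinity, let $R\le Z^{1/3}$, and put
$$W=Z^w,\qquad Y=Z^r,\qquad h=Y^kZ^2,\qquad s=Z^{(w-1)k-1},\qquad \eta=Z^{-1/2}.\tag{3}$$
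We write $[j]=\{1,\dots,j\}$. A *block* is an element of $\Gamma=[W]\times[Y]$, identified with a binary word of length $(w+r)\log Z$.

**Definition 4.1** *A* key *is a function $\tau:[R]\times[W]\to[Y]$. Its language $L_\tau\subseteq\Gamma^R$ consists of the $W^R$ words whose $j$-th block has the form $(a,\tau(j,a))$ for every $j$.*

*A* pattern *is a set $J$ of at most $k$ pairs $(j,x)\in[R]\times\Gamma$ with distinct positions $j$. We put $\varphi_J(\tau)=Y^{|J|}$ if $\tau(j,a)=y$ for all $(j,(a,y))\in J$, and $\varphi_J(\tau)=0$ otherwise.*

For a real function $G$ of keys, let $\|G\|$ be the mean of $|G|$ over all keys. Thus $\|\varphi_J\|=1$. Given a family $\tau_1,\dots,\tau_h$, let $\|G\|_*$ be the mean of $|G|$ over the family.

**Definition 4.2** *The family is* faithful *if every linear combination $G=\sum_Jc_J\varphi_J$ satisfies*
$$\bigl|\,\|G\|_*-\|G\|\,\bigr|\le\eta\sum_J|c_J|.$$

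**Lemma 4.3** *A family of $h$ independent uniform keys is faithful with probability $1-o(1)$.*

Proof: Let $\sigma_1,\dots,\sigma_h$ be independent uniform signs, and let $G$ range over the combinations with $\sum|c_J|\le1$. Symmetrization and the contraction principle for the map $x\mapsto|x|$ (Ledoux and Talagrand [1991], Lemma 6.3 and Theorem 4.12) give
$$\mathbf E\sup_G\bigl|\,\|G\|_*-\|G\|\,\bigr|\le4\,\mathbf E\sup_G\Bigl|\frac1h\sum_i\sigma_iG(\tau_i)\Bigr|=4\,\mathbf E\max_J\Bigl|\frac1h\sum_i\sigma_i\varphi_J(\tau_i)\Bigr| .$$
For fixed $J$ the summands are independent with mean zero. Their absolute values and their variances are at most $Y^k$. By Bernstein's inequality, their average exceeds $Z^{-3/4}$ in absolute value with probability at most $2\exp(-\sqrt Z/3)$.

Both $Y^k$ and the number of patterns are polynomial in $Z$. So the right-hand side is $O(Z^{-3/4})=o(\eta)$, and Markov's inequality finishes the argument.

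End of proof.

The next lemma says that a well spread mixture of patterns reveals almost nothing beyond their common part. Put $\kappa=YZ$.

**Lemma 4.4** *Let $J$ be a random pattern that contains a fixed pattern $I$. Suppose that $\Pr(I'\subseteq J)\le\kappa^{-|I'|}$ for every $I'$ disjoint from $I$. Then, for a faithful family,*
$$\|\mathbf E_J\varphi_J-\varphi_I\|_*=O(\eta).$$

Proof: By faithfulness it suffices to prove the bound for $\|\cdot\|$. Put $\psi=\mathbf E_J\varphi_{J\setminus I}$. For a uniform key, $\varphi_I$ and $\psi$ both have mean 1. They are independent, since they involve different positions. Hence
$$\|\mathbf E_J\varphi_J-\varphi_I\|=\|\psi-1\|\le(\mathbf E_\tau\psi^2-1)^{1/2}.$$

Let $J'$ be an independent copy of $J$. The mean of $\varphi_{J\setminus I}\,\varphi_{J'\setminus I}$ over all keys factors over the positions. A position contributes $Y$ if both patterns have the same block there, and 0 or 1 otherwise. So this mean is at most
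$$Y^{|(J\cap J')\setminus I|}\le\sum_{I'\subseteq J\setminus I}Y^{|I'|}\,\mathbf 1[I'\subseteq J'].$$
Averaging over $J'$ and then $J$ gives $\mathbf E_\tau\psi^2\le(1+Y/\kappa)^k=1+O(\eta^2)$.

End of proof.

The following theorem is a memory lower bound of the kind introduced by Raz [2016], from whom we take the idea of labelling a run with what it knows about the key. The general bounds of Garg et al. [2018] lose a constant factor in the number of memory bits, which here would change the exponent. To avoid this loss we choose labels by a decomposition into spread families, a device used by Göös et al. [2016] and Alweiss et al. [2021].

**Theorem 4.5** *Let $\tau_1,\dots,\tau_h$ be faithful. Let $X$ be uniform in $\Gamma^R$, and let $X^*$ be uniform in $L_{\tau_i}$ for a uniform $i\in[h]$. Start a DFA with at most $s$ states in any state. The distributions of the states reached on $X$ and on $X^*$ are at $\ell_1$-distance $O(R\eta)=o(1)$.*

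Proof: Let $F_{j,v}(\tau)$ be the probability of being in state $v$ after $j$ blocks of a uniform word of $L_\tau$. The vectors $F_j=(F_{j,v})_v$ satisfy $F_j=\mathcal T_jF_{j-1}$, where
$$(\mathcal T_jF)_{v'}=\frac1{|\Gamma|}\sum_{(v,x):\ x\text{ leads from }v\text{ to }v'}\varphi_{\{(j,x)\}}\,F_v .$$
For each key this is multiplication by a stochastic matrix. So $\mathcal T_j$ does not increase the norm $\|F\|_*=\sum_v\|F_v\|_*$.

*Labels.* We approximate $F_j$ using the run on the uniform word $X$. After $j$ blocks this run is either *dropped* or has a *label*. The label is a pattern of size at most $k-1$ contained in $\{(1,X_1),\dots,(j,X_j)\}$. Both the label and the decision to drop depend only on $X_1,\dots,X_j$. The initial label is empty.

Let $p_j(v,J)$ be the probability of being undropped, in state $v$ and with label $J$. Put
$$G_{j,v}=\sum_Jp_j(v,J)\,\varphi_J ,$$
so that $G_0=F_0$.

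In step $j$, first read $X_j$ and add $(j,X_j)$ to the label. Call the resulting probabilities $p'(v,J)$. Since $X_j$ is uniform and independent of the past,
$$\sum_Jp'(v,J)\,\varphi_J=(\mathcal T_jG_{j-1})_v .$$
Next, for each state $v$, place the patterns $J$ in a pool with weights $p'(v,J)$. As long as the total weight $\omega$ of the pool is at least $\eta/s$:

- Choose a pattern $I$, maximal under inclusion, such that the members of the pool that contain $I$ have total weight at least $\kappa^{-|I|}\omega$. The empty pattern satisfies this inequality, so $I$ exists.
- Remove this group from the pool and give its runs the label $I$.

Finally, drop the runs that remain in the pool. Over all states they have weight at most $\eta$.

*The new labels are short.* Every run in the group of $I$ has read the blocks that $I$ prescribes. Therefore $\kappa^{-|I|}\eta/s\le|\Gamma|^{-|I|}$, that is,
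$$Z^{(w-1)|I|}\le s/\eta<Z^{(w-1)k}.$$
Thus $|I|\le k-1$, as required.

*Relabelling changes little.* By maximality of $I$, the normalized weights in its group satisfy the hypothesis of Lemma 4.4. Relabelling a group of weight $\omega'$ therefore changes the vector by $O(\eta\omega')$ in norm. The groups have total weight at most 1. Dropping changes the vector by at most $\eta(1+\eta)$, since $\|\varphi_J\|_*\le1+\eta$. Hence $\|G_j-\mathcal T_jG_{j-1}\|_*=O(\eta)$, and by induction
$$\|F_R-G_R\|_*=O(R\eta).$$

The mean of $F_{R,v}$ over the family is the probability that $X^*$ leads to $v$. By faithfulness, the mean of $G_{R,v}$ is within a factor $1\pm\eta$ of $\sum_Jp_R(v,J)$. This last sum is the probability that $X$ leads to $v$ without being dropped. The total probability of being dropped is at most $R\eta$, and the theorem follows.

End of proof.

## 5 Hiding the key from the learner

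We now put a header in front of each word. The header encodes the index of the key in such a way that reading it with few states amounts to coloring a graph. We use the following result.

**Theorem 5.1** (Zuckerman [2007], derandomizing Feige and Kilian [1998]) *For every fixed integer $t\ge3$ it is NP-hard to distinguish $N$-vertex graphs with chromatic number at most $N^{1/t}$ from those with chromatic number at least $N^{1-1/t}$.*

We may assume that $N$ is large and that the graph has an edge. We may also assume that it has no isolated vertices, since joining each of them to one endpoint of an edge preserves the chromatic number. The next definition adapts the product construction of Chalermsook et al. [2014].

**Definition 5.2** *A* question *is a tuple $(u_1,\dots,u_t,i,u')$, where $i\in[t]$ and the other entries are vertices, written in binary fields of fixed length. In a random question, $u_1,\dots,u_t$ and $i$ are independent and uniform. For a question with* answer 0 *we put $u'=u_i$. For a question with* answer 1 *we let $u'$ be a uniform neighbor of $u_i$.*

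**Lemma 5.3** *Suppose the chromatic number is at least $N^{1-1/t}$. Start a DFA with at most $N^{t-3}$ states in any state. The state distributions after a random question with answer 0 and after one with answer 1 have total variation distance at most $1-\rho$, where $\rho=1/(2^{t+2}t^2N^3)$.*

Proof: Put $a=2N^{1/t}$. Remove independent sets of size at least $a$ as long as possible. At most $N^{1-1/t}/2$ sets are removed. So the remaining set $U$ has at least $N^{1-1/t}/2$ vertices, and its independent subsets are smaller than $a$.

Partition $U^t$ into classes according to the state reached on $u_1,\dots,u_t$. Call a class *large* if it has more than $2a^t=2^{t+1}N$ members. The other classes contain at most $2^{t+1}N^{t-2}$ tuples in total, whereas $|U|^t\ge N^{t-1}/2^t$. For large $N$, the large classes therefore have total probability at least $1/(2^{t+1}N)$.

Let $C$ be a large class. Let $U_i$ be the set of vertices that occur in coordinate $i$ of at least $|C|/(2tN)$ members of $C$. At least half of $C$ lies in $U_1\times\dots\times U_t$. So some $U_i$ has more than $a$ vertices and contains an edge $\{u',u''\}$.

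Consider the event that the tuple lies in $C$, the index is this $i$, and the last vertex is $u'$. It determines the final state. Under either answer its probability is at least
$$\frac{|C|}{N^t}\cdot\frac1{2t^2N^2}.$$
For answer 0 this comes from the tuples with $u_i=u'$, and for answer 1 from those with $u_i=u''$. The events for different classes are disjoint. Summing over the large classes shows that the two state distributions share mass at least $\rho$.

End of proof.

Identify $[h]$ with $\{0,1\}^b$, where $b=\log h$, and put $T=N^4$. A random *header* for an index in $[h]$ has one segment for each of its $b$ bits. To generate a segment, choose $T$ answers uniformly subject to their parity being that bit. Then write independent random questions with these answers.

**Lemma 5.4** *Under the hypotheses of Lemma 5.3, let $\pi$ be the state distribution after $bT$ independent questions with uniform answers. For every index, the state distribution after its random header is within $\ell_1$-distance $b(1-\rho)^T$ of $\pi$.*

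Proof: Let $P_0$ and $P_1$ be the stochastic transition matrices of a random question with answer 0 and with answer 1. A segment for the bit $c$ has transition matrix
$$\Bigl(\frac{P_0+P_1}2\Bigr)^T+(-1)^c\Bigl(\frac{P_0-P_1}2\Bigr)^T,$$
where $T$ denotes a power. By Lemma 5.3, every row of $(P_0-P_1)/2$ has $\ell_1$-norm at most $1-\rho$. The maximal row norm is submultiplicative, so the second term has norm at most $(1-\rho)^T$. Delete this term from the $b$ segments one at a time.

End of proof.

**Theorem 5.5** *Fix $0<\varepsilon\le1$, a positive $\gamma<1/\varepsilon$ and an integer $c\ge1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm, given $D$ and $n$, finds with probability at least $2/3$ a covering DFA $B$ with*
$$|B|\le n^\gamma l^c\qquad\text{and}\qquad m_B\le n^c\,m_D(n)^{1+\varepsilon}.$$
*This holds even for inputs with $l\le n$ and $d\ge n^c$.*

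Proof: *Parameters.* Take a large integer $w$ and put $r=\lfloor\varepsilon w\rfloor+1$, so that $\varepsilon w<r$ and $\gamma r<w-1$. Then take $k$ so large that
$$\gamma(rk+r+w+3)+c\le(w-1)k-1,\tag{4}$$
and put $t=19(w-1)k+3$.

Given an $N$-vertex instance of Theorem 5.1, let $Z$ be the power of two in $[N^{18},2N^{18})$. Put $R=N^6$, use the parameters (3), and set
$$n=Zh|\Gamma|=Z^{rk+r+w+3},\qquad d=s^2n^c .$$
Then $s\le N^{t-3}$ and $b=O(\log N)$. Headers have a common length $H\le N^5$. A header followed by $R$ blocks has length $l<N^7\le Z$. So $l\le n$, and (4) gives $n^\gamma l^c\le s$.

*The data.* Draw $h$ independent uniform keys. To generate a word, choose $i\in[h]$ uniformly, write a random header for $i$, and append a uniform word of $L_{\tau_i}$. Let $D$ consist of $d$ independent words. This takes time polynomial in $N$. With probability $1-o(1)$:

1. The keys are faithful, by Lemma 4.3.
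2. The $d$ words are distinct, since no word has probability above $W^{-R}$.
3. Every covering DFA with at most $s$ states accepts a newly generated word with probability at least $1/2$.

For the third property, note that there are $2^{O(s\log s)}$ such DFA. One that accepts with probability below $1/2$ covers $D$ with probability at most $2^{-d}$. From now on assume all three properties.

*Small chromatic number.* Fix a proper coloring with at most $N^{1/t}$ colors. We describe a DFA $A$ that stores its position in the word and a register of $b$ bits.

Within a question, $A$ also stores the colors of $u_1,\dots,u_t$, the index $i$, and the unfinished field. This takes at most $2tN^2$ values. The answer is 0 exactly if $u'$ and $u_i$ have the same color. The DFA adds the answer, modulo 2, to the register bit of the current segment.

After the header, the register holds the index of the key. Now $A$ stores the unfinished block, which takes at most $|\Gamma|$ values, and checks each block against that key. It rejects invalid fields, wrong blocks, and words whose length is not $l$.

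This DFA covers $D$ and has at most $N^7h|\Gamma|+1\le n$ states. Hence $m_D(n)\le2^HW^R$. For large $N$,
$$n^c\,m_D(n)^{1+\varepsilon}<\tfrac13(WY)^R,\tag{5}$$
because $R(r-\varepsilon w)\log Z$ exceeds $(1+\varepsilon)H+O(\log N)$.

*Large chromatic number.* Let $B$ be any covering DFA with at most $s$ states. It accepts a newly generated word with probability at least $1/2$. We have $b(1-\rho)^T=o(1)$. By Lemma 5.4, the acceptance probability changes by $o(1)$ if the state after the header is drawn from $\pi$, independently of the key. By Theorem 4.5, it changes by a further $o(1)$ if the blocks are then replaced by uniform ones.

So from some state in the support of $\pi$, the DFA accepts at least a third of $\Gamma^R$. That state is reached by a word of length $H$. Therefore
$$m_B\ge\tfrac13(WY)^R.\tag{6}$$

Now run the supposed algorithm. Test whether it returns a covering DFA with at most $s$ states and $m_B<\frac13(WY)^R$. By (5) and (6), this test distinguishes the two cases of Theorem 5.1 with bounded error.

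End of proof.

**Corollary 5.6** *Let $\varepsilon,\gamma,c$ be as in Theorem 5.5. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm finds, with probability at least $2/3$, a covering DFA with at most $n^\gamma l^c$ states that satisfies (2). This holds whatever the constant in (2), and even if $l\le n$ and $d\ge n^c$.*

Proof: Let $A$ attain $m_D(n)$, and let $B$ satisfy (2). We may assume $n\ge2$ and $m_B\ge m_A$. Apply Lemma 2.3 with $A$ and $B$ exchanged. Together with (1), $\beta_D(n)\le\delta(D|A)$ and $l\le n\le d$, this gives
$$d\log\frac{m_B}{m_A}\le\delta(D|B)-\delta(D|A)+O(n\log n)\le\varepsilon d\log m_A+O(d\log n).$$
So $m_B\le n^{c'}m_D(n)^{1+\varepsilon}$ for a constant $c'\ge c$. Apply Theorem 5.5 with $c'$.

End of proof.

An NFA needs no header, since it can guess the key.

**Corollary 5.7** *Let $\varepsilon,\gamma,c$ be as in Theorem 5.5. If an $n$-state NFA accepts $m\ge1$ words of length at most $l$, then these words are covered by a DFA with at most $\bar n^{1+1/\varepsilon}$ states that accepts at most $\bar n\,m^{1+\varepsilon}$ words. For infinitely many $n$ there are an $l\le n$ and an NFA with at most $n$ states for which every covering DFA with at most $n^\gamma l^c$ states accepts more than $n^cm^{1+\varepsilon}$ words of length $l$.*

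Proof: For the first claim, apply Theorem 3.3 to the set of all $m$ words, with $g$ as in Corollary 3.4.

For the second, take the parameters of Theorem 5.5, with $N$ now only a size parameter, and a faithful family. The language $\bigcup_iL_{\tau_i}$ has $m\le hW^R$ words. It is accepted by an NFA with at most $n$ states that guesses $i$ and stores the position and the unfinished block. By Theorem 4.5, a covering DFA with at most $s$ states accepts $(1-o(1))(WY)^R$ words of the same length. As in (5), this exceeds $n^cm^{1+\varepsilon}$.

End of proof.

### 5.1 Discussion

Our algorithm chooses all its merges together, and we make no claim that each separate merge improves the fit. The fluctuations described by Adriaans and Jacobs [2006] may still occur on the way. What Corollaries 3.4 and 3.5 show is that they do not prevent a guarantee for the end result. The division of labor agrees with the experiments of those authors: a local statistic proposes the automata, and MDL selects among them.

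Corollary 5.7 explains the exponent. Up to the gap between our bounds, an efficient learner gains nothing in the worst case from the promise that the hidden model is deterministic. It pays what it would have to pay to determinize that model approximately.

The case $\gamma=1$ also strengthens the hardness result of Bordais and Neider [2025], who count accepted words up to length $2n-2$. In our reduction $l\le n$, the small automaton accepts only words of length $l$, and (6) counts only words of that length. So, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient algorithm for their problem guarantees a value of at most $\mathrm{opt}^{2-\xi}$, for any fixed $\xi>0$.

## 6 Conclusions and further work

We have studied the model size that an efficient learner needs in order to match the best $n$-state DFA up to about $\varepsilon\log m$ bits of randomness deficiency per example. Apart from factors polynomial in the word length, $n^{1+1/\varepsilon}$ states suffice. No exponent below $1/\varepsilon$ does, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

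Three questions remain open. The first is the exact exponent between these two values. The second is whether the rate in Corollary 3.5 is optimal when the learner may return a DFA as large as the data, since our lower bound uses the restriction on model size. The third is the dependence on $l$, which we have not optimized and which is far too large to give useful guarantees on samples of benchmark size.
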